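\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mA}{\bm A}\newcommand{\mB}{\bm B}\newcommand{\mC}{\bm C}
\newcommand{\mD}{\bm D}\newcommand{\mG}{\bm G}\newcommand{\mI}{\bm I}
\newcommand{\mT}{\bm T}\newcommand{\mW}{\bm W}\newcommand{\mX}{\bm X}
\newcommand{\mY}{\bm Y}\newcommand{\mPi}{\bm\Pi}\newcommand{\mP}{\bm{\mathcal P}}
\newcommand{\vb}{\bm b}\newcommand{\vd}{\bm d}\newcommand{\ve}{\bm e}
\newcommand{\vg}{\bm g}\newcommand{\vu}{\bm u}\newcommand{\vv}{\bm v}
\newcommand{\vw}{\bm w}\newcommand{\vx}{\bm x}\newcommand{\vz}{\bm z}
\newcommand{\tr}{^{\mathcal T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
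\DeclareMathOperator{\diag}{diag}

\title{Minimax Stepsizes for Multigrid SESOP\\ with Arbitrary Prolongations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hong, Yavneh and Zibulevsky found the optimal fixed stepsizes of two-grid sequential subspace optimization (SESOP-TG) for quadratic problems, and the resulting condition number $K$, when the prolongation consists of eigenvectors and there is no preconditioner. We remove both restrictions. For every prolongation and every symmetric positive-definite preconditioner, the optimal condition number lies between $K$ and $(\sqrt K+\tau)^2$, where the coupling constant $\tau\le\sqrt{K-1}$ vanishes in the eigenvector case. The upper bound is guaranteed by explicit stepsizes and is attained for every $K$ and $\tau$. Moreover, no method built from the same search directions has a better worst-case convergence factor, whatever its history and its stepsize rule. We also find the exact minimax error for non-Galerkin coarse operators and for any number of levels. Finally, we show that the $h$-ellipticity prediction is exact, in the limit of small mesh-size, for grid-aligned diffusion with multilinear interpolation.
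\end{abstract}

\noindent\textbf{Key words.} SESOP, multigrid, additive preconditioning, optimal stepsizes, lower complexity bounds

\smallskip
\noindent\textbf{AMS subject classifications.} 65N55, 65F08, 65F10, 65K05, 90C25

\section{Introduction}\label{sec:intro}
A multigrid (MG) method combines a cheap fine-grid step with a coarse-grid correction (CGC), and its speed depends on how the two are weighted. In the scheme of Hong, Yavneh and Zibulevsky \cite{HYZ}, the weights come from sequential subspace optimization (SESOP) \cite{NZ}. For quadratic problems, those authors propose fixed weights instead, and their main theorem gives the best ones in closed form. The theorem requires the columns of the prolongation to be eigenvectors of the system matrix. As they point out, this excludes the sparse prolongations used in practice, for which they turn to heuristics.

Here we extend that theorem to all prolongations and preconditioners (Theorem~\ref{thm:main}). We also strengthen its notion of optimality. The competitors are no longer just other fixed weights, but all methods that use the same directions, and we determine the smallest worst-case error exactly after every number of steps (Theorem~\ref{thm:lower}).

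The rest of this section recalls the fixed-stepsize scheme and earlier work on additive preconditioners. Section~\ref{sec:cond} treats the condition number, and Section~\ref{sec:conv} treats arbitrary stepsizes, first on two grids and then on many. Section~\ref{sec:model} is devoted to a model problem, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

Throughout, $\mA\in\mathbb R^{N\times N}$ is symmetric positive-definite (SPD), $\vx_*$ minimizes $\frac12\vx\tr\mA\vx-\bm f\tr\vx$, and $\ve_k=\vx_*-\vx_k$. Norms, orthogonality, self-adjointness and the order $\preceq$ refer to the energy inner product $\ip{\vu}{\vv}=\vu\tr\mA\vv$. The ratio of the extreme eigenvalues of a positive-definite operator is denoted by $\kappa(\cdot)$. For $\sigma\ge1$ and $k\geq1$ we put
\[
r(\sigma)=\frac{\sigma-1}{\sigma+1},\qquad \rho_k(\sigma)=\frac{2\,r(\sigma)^k}{1+r(\sigma)^{2k}}.
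\]

\subsection{Two-grid SESOP (SESOP-TG)}\label{sec:sesop}
Let $\mP$ be an SPD preconditioner, $\mI_H^h\in\mathbb R^{N\times N_c}$ a full-rank prolongation with $0<N_c<N$, and $\mA_H$ an SPD coarse-grid matrix. Set
\[
\mT=\mP\mA,\qquad \mC=\mI_H^h\mA_H^{-1}(\mI_H^h)\tr\mA .
\]
The preconditioned descent direction $\mT\ve_k$ and the CGC direction $\mC\ve_k$ are both computed from the residual $\mA\ve_k$. SESOP-TG-$m$ moves along a combination of these two directions and its last $m$ steps. As in the analysis of \cite{HYZ}, we include no additional relaxation. For $m=1$,
\begin{equation}\label{eq:iter}
\vx_k=\vx_{k-1}+c_1(\vx_{k-1}-\vx_{k-2})+c_2\mT\ve_{k-1}+c_3\mC\ve_{k-1}.
\end{equation}
With fixed stepsizes, this iteration is governed by
\[
\mA_\alpha=\alpha\mT+(1-\alpha)\mC=\alpha(\mT+t\mC),\qquad t=\frac{c_3}{c_2}=\frac{1-\alpha}{\alpha}.
\]
We use two classical facts \cite{GV,Polyak}. Let $\mW$ be self-adjoint with spectrum in $[1/\sigma,\sigma]$, and let $r=r(\sigma)$. First, the iteration
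\begin{equation}\label{eq:hb}
\vx_k=\vx_{k-1}+r^2(\vx_{k-1}-\vx_{k-2})+(1-r^2)\mW\ve_{k-1}
\end{equation}
has asymptotic convergence factor (ACF) $r$. Second, the Chebyshev iteration, which has the same form with coefficients depending on $k$ and $\sigma$ only, satisfies
\begin{equation}\label{eq:cheb}
\|\ve_k\|\le\rho_k(\sigma)\|\ve_0\|.
\end{equation}

The main theorem of \cite{HYZ} assumes $\mP=\mI$, Galerkin coarsening $\mA_H=(\mI_H^h)\tr\mA\mI_H^h$, and a prolongation made of eigenvectors of $\mA$. Let $a_{cmin},a_{cmax}$ be the extreme eigenvalues belonging to these eigenvectors, and $a_{fmin},a_{fmax}$ the extremes of the remaining ones. If $a_{cmin}\le a_{fmin}$ and $a_{cmax}\le a_{fmax}$, the theorem states that $\kappa(\mA_\alpha)$ has minimizer and minimum
\begin{equation}\label{eq:HYZ}
\alpha=\frac1{1+a_{fmin}-a_{cmin}},\qquad
K=\max\left\{\frac{a_{fmax}}{a_{fmin}},\ 1+\frac{a_{cmax}-a_{cmin}}{a_{fmin}}\right\}.
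\end{equation}

\subsection{Additive preconditioners}\label{sec:earlier}
The operator $\mT+t\mC$ is the system matrix under an additive two-level preconditioner. Weighted preconditioners of this type were analyzed by Padiy, Axelsson and Polman \cite{PAP} and by Axelsson and Kaporin \cite{AK}, and Larin and Padiy \cite{LP} sharpened the lower eigenvalue bound of \cite{PAP}. Nabben and Vuik \cite{NV} showed that the additive form is never better conditioned than deflation. Zhao \cite[Theorem~2.7]{Zhao} perturbed the eigenvector case for $t=1$, with an error term that contains the norm of the inverse coarse-grid matrix. Spillane \cite{Spillane} gave additive bounds for spectral coarse spaces in domain decomposition. For multiplicative two-grid cycles a sharp theory is available \cite{FVZ,Notay}.

When the fine-grid step is an exact solve on a complement of the coarse space, the additive condition number is $(1+\gamma)/(1-\gamma)$, with $\gamma$ the cosine of the angle between the two spaces. See Axelsson and Gustafsson \cite{AG}, and Axelsson \cite{Axelsson} for inexact and multilevel versions. Level weights for the BPX preconditioner \cite{BPX} were optimized numerically in \cite{FO}.

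For a single operator, it is classical that \eqref{eq:cheb} cannot be improved \cite{Meinardus,Greenbaum,Nemirovsky}. This does not settle our question, because $\mT$ and $\mC$ need not commute, and a method that varies their weights leaves the Krylov space of every fixed combination. We are not aware of an earlier matching lower bound for such methods, or of a sharp bound for general prolongations that contains \eqref{eq:HYZ}.

\section{Optimizing the condition number for an arbitrary prolongation}\label{sec:cond}
In this section coarsening is Galerkin. Then $\mC=\mPi$ is the orthogonal projector onto the range $V_c$ of the prolongation. Let $V_f=V_c^\perp$, and let $\kappa_{opt}$ be the infimum of $\kappa(\mT+t\mPi)$ over all real $t$ for which $\mT+t\mPi$ is positive-definite. We first give a meaning to the four numbers in \eqref{eq:HYZ}.

\begin{definition}\label{def:K}
Let
\begin{align*}
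a_{fmin}&=\min_{\vv\in V_f,\ \|\vv\|=1}\ip{\mT\vv}{\vv}, &
a_{cmax}&=\max_{\vu\in V_c,\ \|\vu\|=1}\ip{\mT\vu}{\vu},\\
a_{cmin}&=\max\{a:\ \mT\succeq a\mPi\}, &
a_{fmax}&=\lambda_{max}(\mT-a_{cmin}\mPi),
\end{align*}
and define $K$ by \eqref{eq:HYZ}.
\end{definition}

Under the hypotheses of \cite{HYZ}, these are the four eigenvalues of Section~\ref{sec:sesop}. In general, put $\mX=(\mT-a_{cmin}\mPi)/a_{fmin}$ and $\mY=K\mI-\mX$. The definition gives
\begin{equation}\label{eq:XY}
\mX\succeq0,\quad \mY\succeq0,\quad
\ip{\mX\vv}{\vv}\ge\|\vv\|^2\ \ (\vv\in V_f),\quad
\ip{\mY\vu}{\vu}\ge\|\vu\|^2\ \ (\vu\in V_c).
\end{equation}
We measure the coupling between $V_c$ and $V_f$ by the number $\tau\ge0$ with
\begin{equation}\label{eq:tau}
\tau^2=\max\left\{\max_{\bm0\ne\vv\in V_f}\frac{\|\mPi\mX\vv\|^2}{\ip{\mX\vv}{\vv}},\
\max_{\bm0\ne\vu\in V_c}\frac{\|(\mI-\mPi)\mY\vu\|^2}{\ip{\mY\vu}{\vu}}\right\}.
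\end{equation}
Thus $\tau=0$ exactly when $V_c$ is invariant under $\mT$. Both \eqref{eq:XY} and \eqref{eq:tau} are unchanged when $(\mX,\mPi)$ is exchanged with $(\mY,\mI-\mPi)$, so one estimate will control both ends of the spectrum. The next two lemmas apply to any self-adjoint $\mX$ and any $K$ that satisfy \eqref{eq:XY}.

\begin{lemma}\label{lem:tau}
$\tau\le\min\{\|(\mI-\mPi)\mX\mPi\|,\ \sqrt{K-1}\}$.
\end{lemma}
\begin{proof}
Let $\vv\in V_f$ be a unit vector and $m=\ip{\mX\vv}{\vv}\ge1$. Clearly $\|\mPi\mX\vv\|^2/m\le\|(\mI-\mPi)\mX\mPi\|^2$. Also, $\mX^2\preceq K\mX$ and $\|(\mI-\mPi)\mX\vv\|\ge m$, so $\|\mPi\mX\vv\|^2\le Km-m^2\le(K-1)m$. The second quotient in \eqref{eq:tau} is bounded by symmetry.
\end{proof}

\begin{lemma}\label{lem:spec}
Let $\bar\tau\ge\tau$ and $s>0$, and let $\ell$ be the smaller root of $\lambda^2-(1+\bar\tau^2+s)\lambda+s$. Then
\[
\ell\,\mI\preceq\mX+s\mPi\preceq(K+s-\ell)\,\mI .
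\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:spec}.
\end{proof}

\begin{theorem}\label{thm:main}
For any full-rank prolongation and any SPD preconditioner, let
\[
\sigma=\sqrt K+\tau,\qquad t_\star=\sqrt K\left(\tau+\frac1\sigma\right)a_{fmin}-a_{cmin}.
\]
Then the spectrum of $\mW_\star=(\mT+t_\star\mPi)/(\sqrt K\,a_{fmin})$ lies in $[1/\sigma,\sigma]$, and
\begin{equation}\label{eq:main}
K\ \le\ \kappa_{opt}\ \le\ \kappa(\mT+t_\star\mPi)\ \le\ \bigl(\sqrt K+\tau\bigr)^2 .
\end{equation}
Iteration \eqref{eq:iter} has ACF $r=r(\sigma)$ with the stepsizes
\begin{equation}\label{eq:steps}
c_1=r^2,\qquad c_2=\frac{1-r^2}{\sqrt K\,a_{fmin}},\qquad c_3=t_\star c_2 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
If $a_{cmin}\le a_{fmin}$, then $t_\star\ge0$, so $\alpha_\star=1/(1+t_\star)\in(0,1]$. For $\tau=0$, all terms of \eqref{eq:main} coincide and $\alpha_\star$ is the weight in \eqref{eq:HYZ}. This recovers the theorem of \cite{HYZ} in both of its regimes. For $\tau>0$, the formula for $K$ remains a lower bound on every problem. By Lemma~\ref{lem:tau}, it is always within a factor of four of $\kappa_{opt}$.
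\end{remark}

\begin{remark}\label{rem:bounds}
Exact constants are not needed. The proof of the spectral inclusion uses only \eqref{eq:XY} and an upper bound for $\tau$. For example, suppose $0<\mu\le a_{fmin}$ and $L\ge\max\{\lambda_{max}(\mT),a_{cmax}+\mu\}$. Take $\mX=\mT/\mu$, replace $K$ by $\bar K=L/\mu$, and use $\bar\tau=\sqrt{\bar K-1}$. This gives
\[
\kappa(\mT+L\mPi)\le\Bigl(\sqrt{\bar K}+\sqrt{\bar K-1}\Bigr)^2 .
\]
The right-hand side is the classical expression $(1+\gamma)/(1-\gamma)$ with $\gamma^2=1-1/\bar K$, here for a general smoother.
\end{remark}

\section{Convergence factor analysis for arbitrary stepsizes}\label{sec:conv}
We next ask whether variable stepsizes, a longer history or subspace minimization can improve on \eqref{eq:steps}.

\begin{definition}\label{def:span}
Given operators $\mT_0,\dots,\mT_J$, let $\mathcal K_k$ be the span of all vectors $\mT_{j_1}\cdots\mT_{j_l}\ve_0$ with $1\le l\le k$. A \emph{span method} is any rule that produces iterates $\vx_k\in\vx_0+\mathcal K_k$.
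\end{definition}

On two grids the operators are $\mC$ and $\mT$. By induction, SESOP-TG-$m$ started with an empty history is a span method for every $m$ and every choice of stepsizes. So are multipreconditioned conjugate gradients \cite{BG}, and so is a multiplicative cycle if each relaxation and each CGC counts as one step. The coefficients may depend on the problem in any way.

The following lemma reduces a family of noncommuting operators to a scalar approximation problem. Its nodes and weights are those of the classical extremal example for conjugate gradients \cite{Meinardus,Greenbaum}.

\begin{lemma}\label{lem:reduce}
Let $\sigma>1$. For each $\lambda\in[1/\sigma,\sigma]$, let symmetric $n\times n$ matrices $\mT_j(\lambda)$ and vectors $\vz(\lambda)\ne\bm0$, $\vg_1(\lambda),\dots,\vg_n(\lambda)$ be given. Assume:
\begin{enumerate}
\item Each $\mT_j\vz$ is a combination of $\vg_1,\dots,\vg_n$ with coefficients independent of $\lambda$.
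\item Each $\mT_j\vg_i$ is a combination of $\vg_1,\dots,\vg_n$ with coefficients affine in $\lambda$.
\item $\vg_i\tr\vz=\gamma_i\lambda\,\vz\tr\vz$, with $\gamma_i$ independent of $\lambda$.
\end{enumerate}
Then for every $k\ge1$ there are nodes $1/\sigma=\lambda_0<\dots<\lambda_k=\sigma$ and a unit vector $\ve_0$ such that, for $\mA=\mI$ and $\mT_j=\bigoplus_\nu\mT_j(\lambda_\nu)$, every $\vd\in\mathcal K_k$ satisfies $\|\ve_0-\vd\|\ge\rho_k(\sigma)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reduce}.
\end{proof}

\subsection{The case of two grids}

\begin{theorem}\label{thm:lower}
Let $K>1$, $0\le\tau\le\sqrt{K-1}$ and $k\ge1$. There is a Galerkin two-grid problem of dimension $2k+2$, with an SPD preconditioner and with exactly these constants $K$ and $\tau$, and an initial error $\ve_0\neq\bm0$, such that every span method satisfies
\[
\|\ve_k\|\ge\rho_k\bigl(\sqrt K+\tau\bigr)\|\ve_0\| .
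\]
For this problem $\kappa_{opt}=(\sqrt K+\tau)^2$, whereas the weight $\alpha$ of \eqref{eq:HYZ} gives $\kappa(\mA_\alpha)\ge K(1+\tau^2)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:lower}, together with \eqref{eq:cheb}, give the exact value
\[
\min_{\text{span methods}}\ \ \max_{\substack{\text{problems with constants }K,\tau\\ \ve_0\ne\bm0}}\ \frac{\|\ve_k\|}{\|\ve_0\|}=\rho_k\bigl(\sqrt K+\tau\bigr).
\]
It is attained by SESOP-TG-$1$ with Chebyshev stepsizes and the constant ratio $c_3/c_2=t_\star$. Its $k$th root tends to
\[
\frac{\sqrt K+\tau-1}{\sqrt K+\tau+1},
\]
which is the ACF of the fixed stepsizes \eqref{eq:steps}. The dependence of the weight on $\tau$ matters: for $\tau=\sqrt{K-1}$, the eigenvector weight can give a condition number of at least $K^2$, while $t_\star$ always gives less than $4K$.
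\end{remark}

\subsection{Non-Galerkin coarse operators and many levels}\label{sec:ml}
Let $\{\bm0\}=V_{-1}\subsetneq V_0\subsetneq\dots\subsetneq V_J=\mathbb R^N$, where $V_j$ is the range of a full-rank prolongation $\mI_j$ from level $j$ to the finest level. Level $j$ supplies the direction $\mT_j\ve_k$, with $\mT_j=\mI_j\mP_j\mI_j\tr\mA$ and $\mP_j$ symmetric positive semidefinite. Thus $\mT_j\succeq0$ maps into $V_j$ and vanishes on $V_j^\perp$. We describe level $j$ by numbers $\mu_j>0$ and $K_j\ge1$ such that
\begin{equation}\label{eq:class}
\begin{gathered}
\mT_j\preceq K_j\mu_j\mI,\qquad
\ip{\mT_j\vv}{\vv}\ge\mu_j\|\vv\|^2\quad(\vv\in V_j\cap V_{j-1}^\perp),\\
\ip{\mT_j\vu}{\vu}\le(K_j-1)\mu_j\|\vu\|^2\quad(\vu\in V_{j-1}).
\end{gathered}
\end{equation}
These are the two-grid constants of Remark~\ref{rem:bounds} for consecutive levels, and they exist whenever $\mP_j$ is SPD. Put $\sigma_0=\sqrt{K_0}$, and for $j\ge1$ let $\sigma_j$ be the larger solution of
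\begin{equation}\label{eq:rec}
\sigma_j+\frac{\sigma_{j-1}}{\sigma_j}=\sqrt{K_j}\,(1+\sigma_{j-1}).
\end{equation}
The left-hand side equals $1+\sigma_{j-1}$ when $\sigma_j=\sigma_{j-1}$. Hence this solution exists and $\sigma_j\ge\sigma_{j-1}\ge1$, with $\sigma_j>\sigma_{j-1}$ if $K_j>1$.

\begin{theorem}\label{thm:ml}
Let $J\ge1$. Under \eqref{eq:class}, the spectrum of
\[
\mW=\sum_{j=0}^Jw_j\mT_j,\qquad w_j=\frac{\sqrt{K_jK_{j+1}\cdots K_J}}{K_j\mu_j},
\]
lies in $[1/\sigma_J,\sigma_J]$. Conversely, let $K_0\ge1$, $K_1,\dots,K_J>1$ and $k\ge1$. There is a problem of dimension $(J+1)(k+1)$ satisfying \eqref{eq:class}, and an $\ve_0\neq\bm0$, for which every span method has $\|\ve_k\|\ge\rho_k(\sigma_J)\|\ve_0\|$.

Consequently, on this class the minimax relative error is $\rho_k(\sigma_J)$, and the worst-case optimally weighted condition number is $\sigma_J^2$. Both values are unchanged, as suprema, if all $\mP_j$ are required to be SPD.
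\end{theorem}
\begin{proof}
See Appendix~\ref{app:ml}.
\end{proof}

\begin{remark}
The case $J=1$ covers SESOP-TG with any SPD matrix $\mA_H$, including rediscretization. Let $\gamma_{min},\gamma_{max}$ be the extreme eigenvalues of $\mA_H^{-1}(\mI_H^h)\tr\mA\mI_H^h$, and let $L=\max\{\lambda_{max}(\mT),a_{cmax}+a_{fmin}\}$. With $K_0=\gamma_{max}/\gamma_{min}$ and $K_1=L/a_{fmin}$, the theorem gives the weight $t=L/\sqrt{\gamma_{min}\gamma_{max}}$ and the sharp bound
\[
\sqrt{\kappa(\mT+t\mC)}\le\tfrac12\Bigl(\sqrt{K_1}\,\bigl(1+\sqrt{K_0}\bigr)+\sqrt{K_1\bigl(1+\sqrt{K_0}\bigr)^2-4\sqrt{K_0}}\Bigr).
\]
For general $J$, \eqref{eq:rec} implies $\sqrt{K_0\cdots K_J}\le\sigma_J\le\sum_j\sqrt{K_j\cdots K_J}$. Thus a uniform bound on the two-grid constants cannot by itself give any span method a level-independent convergence factor per step. The uniform bounds known for BPX use additional structure.
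\end{remark}

\section{Exactness of the $h$-ellipticity prediction for a model problem}\label{sec:model}
The preceding lower bounds concern the worst case, and a particular sparse prolongation may do better. We show that standard interpolation loses nothing against the idealized analysis of \cite{HYZ} for grid-aligned diffusion.

Discretize $-\sum_{i=1}^d\epsilon_i\partial_i^2$, with constants $\epsilon_i>0$, by central differences on the unit cube, with Dirichlet conditions and $h=1/n$, where $n\ge4$ is even. Take $\mP=\mI$ and $\mC=\mI_H^h\mA_H^{-1}\mI_h^H\mA$, where $\mI_H^h$ is $d$-linear interpolation, $\mI_h^H=2^{-d}(\mI_H^h)\tr$ is full weighting, and $\mA_H$ is the rediscretization with $H=2h$. The high-frequency symbol of $\mA$ ranges between
\[
a_-=\frac2{h^2}\min_i\epsilon_i\qquad\text{and}\qquad a_+=\frac4{h^2}\sum_i\epsilon_i ,
\]
and $E_h=a_-/a_+$ is the $h$-ellipticity measure \cite{TOS}, which does not depend on $h$.

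\begin{theorem}\label{thm:model}
For every $t\in[a_-,a_+/2]$, the spectrum of $\mT+t\mC$ lies in $[a_-,a_+]$. Moreover, $\inf_{\alpha\in(0,1]}\kappa(\mA_\alpha)\to1/E_h$ as $h\to0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:model}.
\end{proof}

By \eqref{eq:hb}, explicit fixed stepsizes therefore give the ACF $(1-\sqrt{E_h})/(1+\sqrt{E_h})$ on every such grid. For the two-dimensional Laplacian this is $1/3$, in agreement with the values $0.332$ and $0.333$ measured in \cite[Table~1]{HYZ}.

\section{Conclusion}\label{sec:concl}
Passing from an eigenvector prolongation to an arbitrary one replaces $\sqrt K$ by $\sqrt K+\tau$ in the worst-case convergence factor of SESOP-TG. One history direction and explicit fixed stepsizes achieve this factor, and no span method improves on it. With non-Galerkin coarse operators or many levels, the same role is played by $\sigma_J$ of \eqref{eq:rec}. These results concern quadratic objectives and count sequential steps rather than arithmetic work. They show that exact subspace minimization cannot beat the fixed stepsizes in the worst-case convergence factor; we do not claim that it always matches them.

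\appendix

\section{Proof of Lemma~\ref{lem:spec}}\label{app:spec}
Write $\vw=\vu+\vv$ with $\vu\in V_c$ and $\vv\in V_f$. Put $p=\ip{\mX\vw}{\vw}^{1/2}$, $q=\|\vu\|$ and $m=\ip{\mX\vv}{\vv}^{1/2}$. By the Cauchy--Schwarz inequality and \eqref{eq:tau},
\[
m^2=\ip{\mX\vv}{\vw}-\ip{\mPi\mX\vv}{\vu}\le m(p+\bar\tau q).
\]
Hence $\|\vv\|\le m\le\eta$, where $\eta=p+\bar\tau q$. The quadratic form $(\eta-\bar\tau q)^2+sq^2$ in $(\eta,q)$ has trace $1+\bar\tau^2+s$ and determinant $s$, so its smaller eigenvalue is $\ell>0$. Therefore
\[
\ip{(\mX+s\mPi)\vw}{\vw}=p^2+sq^2\ge\ell(\eta^2+q^2)\ge\ell\|\vw\|^2 .
\]
By symmetry, $\mY+s(\mI-\mPi)\succeq\ell\mI$. Since $\mY+s(\mI-\mPi)=(K+s)\mI-(\mX+s\mPi)$, this is the upper bound. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We have $\mT+t\mPi=a_{fmin}(\mX+s\mPi)$ with $s=(t+a_{cmin})/a_{fmin}$.

For the lower bound, note that $\mX$ is singular by the maximality of $a_{cmin}$. Test $\mX+s\mPi$ on a null vector of $\mX$. This shows that positive definiteness forces $s>0$, and that then $\lambda_{min}(\mX+s\mPi)\le s$. Testing on $V_f$ gives $\lambda_{min}(\mX+s\mPi)\le1$. Comparing with $\mX$ and testing on $V_c$ gives
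\[
\lambda_{max}(\mX+s\mPi)\ge\max\left\{\frac{a_{fmax}}{a_{fmin}},\ s+\frac{a_{cmax}-a_{cmin}}{a_{fmin}}\right\}.
\]
Since $a_{cmax}\ge a_{cmin}$, division by $\min\{1,s\}$ yields $\kappa\ge K$.

For the upper bound, $t_\star$ corresponds to $s_\star=\sqrt K(\tau+1/\sigma)$. The numbers $\sqrt K/\sigma\le1$ and $1+\tau\sigma\ge1$ have product $s_\star$ and sum $1+\tau^2+s_\star$. Hence Lemma~\ref{lem:spec} applies with
\[
\ell=\sqrt K/\sigma,\qquad K+s_\star-\ell=K+\tau\sqrt K=\sqrt K\sigma .
\]
This is the spectral inclusion. With the stepsizes \eqref{eq:steps}, iteration \eqref{eq:iter} is \eqref{eq:hb} for $\mW=\mW_\star$. \qed

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
Let $Q$ be the Chebyshev polynomial of degree $k$ for the interval $[1/\sigma,\sigma]$, with maximum modulus $1$ there. Then $|Q(0)|=1/\rho_k(\sigma)$. Let $\lambda_0<\dots<\lambda_k$ be its extreme points, and let $l_\nu$ be the associated Lagrange polynomials. Both $Q(\lambda_\nu)=\pm1$ and $l_\nu(0)$ alternate in sign, so $\sum_\nu|l_\nu(0)|=|Q(0)|$. Thus the weights $\omega_\nu=\rho_k(\sigma)|l_\nu(0)|$ sum to one. Let block $\nu$ of $\ve_0$ be $\sqrt{\omega_\nu}\,\vz(\lambda_\nu)/\|\vz(\lambda_\nu)\|$.

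By assumptions 1 and 2 and induction on the length of a product, block $\nu$ of any $\vd\in\mathcal K_k$ has the form
\[
\frac{\sqrt{\omega_\nu}}{\|\vz(\lambda_\nu)\|}\sum_iq_i(\lambda_\nu)\vg_i(\lambda_\nu),
\]
where the polynomials $q_i$ have degree at most $k-1$ and do not depend on $\nu$. By assumption 3, the component of block $\nu$ of $\ve_0-\vd$ in the direction of $\vz(\lambda_\nu)$ is $\sqrt{\omega_\nu}\,p(\lambda_\nu)$, where $p(\lambda)=1-\lambda\sum_i\gamma_iq_i(\lambda)$. As $\deg p\le k$ and $p(0)=1$,
\[
\|\ve_0-\vd\|\ge\Bigl(\sum_\nu\omega_\nu p(\lambda_\nu)^2\Bigr)^{1/2}\ge\sum_\nu\omega_\nu|p(\lambda_\nu)|
\ge\rho_k(\sigma)\Bigl|\sum_\nu l_\nu(0)p(\lambda_\nu)\Bigr|=\rho_k(\sigma).
\]
This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\sigma=\sqrt K+\tau$, $\Sigma=\sigma+1/\sigma$ and $s=\sqrt K(\tau+1/\sigma)$. Then
\begin{equation}\label{eq:facts}
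K+s=\sqrt K\,\Sigma,\qquad \tau+1/\sigma\le\sqrt K,
\end{equation}
the inequality because $\sigma(\sqrt K-\tau)=K-\tau^2\ge1$.

\emph{The blocks.} For $\lambda\in[1/\sigma,\sigma]$, put $\bar\lambda=\Sigma-\lambda$, which lies in the same interval. Put $\xi=(\bar\lambda-\lambda)/(\sigma-1/\sigma)$, which decreases affinely from $1$ to $-1$. Define
\[
\vu=\frac1{\sqrt\Sigma}\begin{bmatrix}\sqrt\lambda\\ \sqrt{\bar\lambda}\end{bmatrix},\qquad
\vv=\frac1{\sqrt\Sigma}\begin{bmatrix}\sqrt{\bar\lambda}\\ -\sqrt\lambda\end{bmatrix},\qquad
d_1=\sqrt K\lambda,\qquad d_2=\sqrt K\lambda+\tau\Sigma\xi,
\]
\[
\mD(\lambda)=\diag(d_1,d_2),\qquad \mPi(\lambda)=\vu\vu\tr,\qquad \mX(\lambda)=\mD(\lambda)-s\mPi(\lambda).
\]
The vectors $\vu,\vv$ are orthonormal, and
\[
\vv\tr\mX\vv=\lambda(\sqrt K+\tau\xi),\qquad (\vu\tr\mX\vv)^2=\tau^2\xi^2\lambda\bar\lambda .
\]
We verify three properties.
\begin{enumerate}
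\item[(a)] \emph{$\vv\tr\mX\vv\ge1$, with equality at $\lambda=1/\sigma$.} This function of $\lambda$ is concave, and its endpoint values are $1$ and $K-\tau^2\ge1$.

\item[(b)] \emph{$(\vu\tr\mX\vv)^2\le\tau^2\,\vv\tr\mX\vv$, with equality at $\lambda=1/\sigma$.} Since $\xi^2\le1$, it suffices to show the affine inequality $\bar\lambda\le\sqrt K+\tau\xi$. It is an equality at $\lambda=1/\sigma$, where $\xi=1$, and it holds at $\lambda=\sigma$ by \eqref{eq:facts}.

\item[(c)] \emph{$\mX(\lambda)\succeq0$, and $\mX(1/\sigma)$ is singular.} The affine function $d_2-(\tau+1/\sigma)\bar\lambda$ equals $0$ at $\lambda=1/\sigma$, and equals $K-(\tau+1/\sigma)^2\ge0$ at $\lambda=\sigma$. Hence $d_2\ge s\bar\lambda/\sqrt K>0$, and
\[
s\,\vu\tr\mD^{-1}\vu=\frac{s}{\sqrt K\,\Sigma}+\frac{s\bar\lambda}{\Sigma d_2}\le\frac{s+K}{\sqrt K\,\Sigma}=1,
\]
with equality at $\lambda=1/\sigma$. This gives both claims.
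\end{enumerate}
By \eqref{eq:facts}, $\mY(\lambda)=K\mI-\mX(\lambda)=\mD(\bar\lambda)-s\,\vv(\lambda)\vv(\lambda)\tr$. The reflection $\bm R=\diag(1,-1)$ maps $\vu(\bar\lambda)$ to $\vv(\lambda)$ and $\vv(\bar\lambda)$ to $\vu(\lambda)$, so $\mY(\lambda)=\bm R\mX(\bar\lambda)\bm R$. Therefore (a)--(c) also hold for $\mY$, with $\vu$ and $\vv$ exchanged and with the equality cases at $\lambda=\sigma$.

\emph{The lower bound.} Set $\mT(\lambda)=\mX(\lambda)+\mPi(\lambda)$, which is SPD by (a) and (c). Take
\[
\vz=(1,0)\tr,\qquad \vg_1=(\lambda,0)\tr,\qquad \vg_2=\bigl(0,\sqrt{\lambda\bar\lambda}\bigr)\tr,\qquad \vg=(\vg_1+\vg_2)/\Sigma .
\]
Then
\[
\mPi\vz=\vg,\quad \mPi\vg_1=\lambda\vg,\quad \mPi\vg_2=\bar\lambda\vg,\quad \mD\vz=\sqrt K\vg_1,\quad \mD\vg_i=d_i\vg_i,
\]
and $\vg_1\tr\vz=\lambda$, $\vg_2\tr\vz=0$. Since $\mT=\mD+(1-s)\mPi$, Lemma~\ref{lem:reduce} applies to the pair $\mPi(\lambda),\mT(\lambda)$ and gives the error bound. The resulting direct sum is a Galerkin two-grid problem with $\mA=\mI$ and $\mP=\mT$. The columns of its prolongation are the vectors $\vu(\lambda_\nu)$, each placed in its own block.

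\emph{The constants.} Both endpoints are nodes. By (a), $a_{fmin}=1$. By (c), $\mT-\mPi\succeq0$ has a null vector, which by (a) is not in $V_f$. Hence $a_{cmin}=1$, and $\mX$ is the operator of Section~\ref{sec:cond}. Properties (a) and (c) for $\mY$ give $a_{cmax}-a_{cmin}=K-1$ and $a_{fmax}=K$. So Definition~\ref{def:K} yields $K$. Property (b), for $\mX$ and $\mY$, shows that \eqref{eq:tau} yields $\tau$.

\emph{The condition numbers.} If some $t$ gave $\kappa(\mT+t\mPi)<\sigma^2$, then \eqref{eq:cheb} would contradict the error bound, because $\rho_k$ is strictly increasing. Together with Theorem~\ref{thm:main}, this gives $\kappa_{opt}=\sigma^2$. Finally, the weight \eqref{eq:HYZ} is $\alpha=1$ for this problem. By (a)--(c), in the basis $\vu,\vv$ the block $\mT(1/\sigma)$ has diagonal entries $1+\tau^2$ and $1$, and determinant $1$. Its smaller eigenvalue is thus at most $1/(1+\tau^2)$, while $\lambda_{max}(\mT)\ge K$. \qed

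\section{Proof of Theorem~\ref{thm:ml}}\label{app:ml}
Define $\mW_{-1}=\bm0$ and $\mW_j=\mT_j/(\sqrt{K_j}\mu_j)+\sqrt{K_j}\,\mW_{j-1}$, so that $\mW_J=\mW$. In each induction step below, we abbreviate $K=K_j$, $\sigma=\sigma_j$ and $y=\sigma_{j-1}$.

\emph{The spectral inclusion.} We show that the spectrum of $\mW_j$ on $V_j$ lies in $[1/\sigma_j,\sigma_j]$. For $j=0$ this follows directly from \eqref{eq:class}. For $j\ge1$, work in $V_j$ and let $\mPi$ be the orthogonal projector onto $V_{j-1}$. Then $\mX=\mT_j/\mu_j$ satisfies \eqref{eq:XY}, and by induction
\[
\mX+(K/y)\mPi\preceq\sqrt K\,\mW_j\preceq\mX+Ky\,\mPi .
\]
By Lemmas~\ref{lem:tau} and~\ref{lem:spec} with $\bar\tau^2=K-1$, the spectrum of $\mX+s\mPi$ lies between the roots of $\lambda^2-(K+s)\lambda+s$. By \eqref{eq:rec}, these roots are $\sqrt K/\sigma\le\sqrt K\sigma/y$ for $s=K/y$, and $\sqrt Ky/\sigma\le\sqrt K\sigma$ for $s=Ky$. The inclusion follows.

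\emph{Two extreme problems.} Take $\mu_j=1/K_j$, so that $\mW_j=\sqrt{K_j}(\mT_j+\mW_{j-1})$. By induction on $j$, we construct numbers $\beta_0,\dots,\beta_j$ and, for each sign, a basis $\vb_0^\pm,\dots,\vb_j^\pm$ of $\mathbb R^{j+1}$ and a vector $\vz^\pm\ne\bm0$ such that
\begin{equation}\label{eq:ind}
(\vb_i^\pm)\tr\vz^\pm=\beta_i\quad(0\le i\le j),\qquad \mW_j^\pm\vz^\pm=\sigma_j^{\pm1}\vz^\pm .
\end{equation}
Here $\mW_j^\pm$ is formed from $\mT_i^\pm=\vb_i^\pm(\vb_i^\pm)\tr$. For $j=0$, take $\beta_0=\vb_0^+=\vz^+=1$, $\vb_0^-=K_0^{-1/2}$ and $\vz^-=K_0^{1/2}$.

Assume \eqref{eq:ind} at level $j-1$. The number $(\vz^\pm)\tr\mW_{j-1}^\pm\vz^\pm$ is the same weighted sum of the $\beta_i^2$ for both signs, so $\|\vz^-\|=y\|\vz^+\|$. Append a new unit coordinate vector $\bm n$, put $c=\sqrt{1-1/K}>0$, and define the unit vectors
\[
\vb_j^\pm=\pm c\,\frac{\vz^\pm}{\|\vz^\pm\|}+\frac{\bm n}{\sqrt K}.
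\]
The plane with orthonormal basis $\vz^\pm/\|\vz^\pm\|,\ \bm n$ is invariant under $\mW_j^\pm/\sqrt K$, which acts on it as
\[
\begin{bmatrix}c^2+y^{\pm1}&\pm c/\sqrt K\\ \pm c/\sqrt K&1/K\end{bmatrix}.
\]
This matrix has trace $1+y^{\pm1}$ and determinant $y^{\pm1}/K$, so by \eqref{eq:rec} it has the eigenvalue $\sigma^{\pm1}/\sqrt K$. As $c\ne0$, the corresponding eigenvector can be scaled to the form $\tilde\vz^\pm=\vz^\pm+\eta^\pm\bm n$. Its inner products with $\vb_i^\pm$, $i<j$, are still $\beta_i$. The first row of the eigenvalue equation gives
\[
c\,(\vb_j^+)\tr\tilde\vz^+=\Bigl(\frac{\sigma}{\sqrt K}-y\Bigr)\|\vz^+\|,\qquad
c\,(\vb_j^-)\tr\tilde\vz^-=\Bigl(1-\frac{y}{\sigma\sqrt K}\Bigr)\|\vz^+\| .
\]
By \eqref{eq:rec} the right-hand sides agree. This defines $\beta_j$ and proves \eqref{eq:ind} at level $j$, with $\tilde\vz^\pm$ in place of $\vz^\pm$. Note that $\vb_j^\pm$ has distance $K_j^{-1/2}$ from the span of its predecessors.

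\emph{Interpolation.} Let $\mG^\pm$ be the Gram matrix of $\vb_0^\pm,\dots,\vb_J^\pm$, and let $\bm\Omega=\diag(w_0,\dots,w_J)$. By \eqref{eq:ind}, $\mG^\pm\bm\Omega\bm\beta=\sigma_J^{\pm1}\bm\beta$. Let $\mG(\lambda)$ be the affine matrix function with $\mG(\sigma_J^{\pm1})=\mG^\pm$. On $[1/\sigma_J,\sigma_J]$ it is SPD and satisfies $\mG(\lambda)\bm\Omega\bm\beta=\lambda\bm\beta$. Factor $\mG(\lambda)=\mB\tr\mB$ with a square matrix $\mB=[\vg_0,\dots,\vg_J]$, and set
\[
\mT_j(\lambda)=\vg_j\vg_j\tr,\qquad V_j(\lambda)=\operatorname{span}\{\vg_0,\dots,\vg_j\},\qquad \vz=\lambda^{-1}\mB\bm\Omega\bm\beta .
\]
We have $\|\vg_0\|^2\in[1/K_0,1]$, and $\|\vg_j\|=1$ for $j\ge1$. The squared distance from $\vg_j$ to $V_{j-1}(\lambda)$ is the minimum of $\bm a\tr\mG(\lambda)\bm a$ over all $\bm a$ with $a_j=1$ and $a_i=0$ for $i>j$. It is therefore concave in $\lambda$, and hence at least $1/K_j$. Consequently, the projection of $\vg_j$ onto $V_{j-1}(\lambda)$ has squared norm at most $1-1/K_j$. These facts give \eqref{eq:class} for each block, and so for any direct sum of blocks. Furthermore,
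\[
\vg_j\tr\vz=\beta_j,\qquad \mT_j\vz=\beta_j\vg_j,\qquad \mT_j\vg_i=G_{ji}(\lambda)\vg_j,\qquad \lambda\,\vz\tr\vz=\bm\beta\tr\bm\Omega\bm\beta>0 .
\]
Thus Lemma~\ref{lem:reduce} applies and gives the error bound. The direct sum has the form of Section~\ref{sec:ml}: take $\mA=\mI$, let the columns of $\mI_j$ be an orthonormal basis of $V_j$, and let $\mP_j=\mI_j\tr\mT_j\mI_j$. The statements on the minimax error and the condition number follow from \eqref{eq:cheb}, as in Appendix~\ref{app:lower}.

\emph{SPD preconditioners.} Carry out the construction with $K_0'=K_0$ and $K_j'\in(1,K_j)$ for $j\ge1$. Replace $\mT_j$ by $\mT_j+\delta\sum_{i<j}\mT_i$ with $\delta>0$. This operator is positive-definite on $V_j$, so the new $\mP_j$ is SPD. The linear span of the operators is unchanged, and hence so is $\mathcal K_k$. For small $\delta$, \eqref{eq:class} holds with the constants $K_j$ and $\mu_j=1/K_j'$. Letting $K_j'\uparrow K_j$ completes the proof. \qed

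\section{Proof of Theorem~\ref{thm:model}}\label{app:model}
Rescale so that the eigenvalues of $\mA$ are $\sum_i\epsilon_i\sin^2(k_i\pi h/2)$, $1\le k_i<n$, with $\min_i\epsilon_i=1$. Then $a_-=\frac12$ and $a_+=E:=\sum_i\epsilon_i$. We use the standard decomposition into sine harmonics \cite{TOS}.

A mode with some $k_i=n/2$ is annihilated by $\mC$, and its eigenvalue lies in $[\frac12,E]$. The other modes form invariant groups of size $2^d$. For a group, fix $k_i<n/2$ and put $\xi_i=\sin^2(k_i\pi h/2)\in(0,\frac12)$. Its modes are indexed by the set $S$ of directions in which $k_i$ is replaced by $n-k_i$. Up to signs that can be absorbed in the modes, the symbols of $\mA$, of the transfers and of $\mA_H$ are
\[
a_S=\sum_{i\in S}\epsilon_i(1-\xi_i)+\sum_{i\notin S}\epsilon_i\xi_i,\qquad
p_S=\prod_{i\in S}\xi_i\prod_{i\notin S}(1-\xi_i),\qquad
a_H=\sum_i\epsilon_i\xi_i(1-\xi_i).
\]
On the group, $\mT+t\mC$ is similar to the symmetric matrix
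\[
\bm M=\diag(a_S)+\frac t{a_H}\vz\vz\tr,\qquad z_S=p_S\sqrt{a_S}.
\]
The $p_S$ form a probability distribution with $\sum_{S\ni i}p_S=\xi_i$. In particular, $\sum_Sp_Sa_S=2a_H$.

\emph{The largest eigenvalue.} Each factor of $p_S$ is at least $p_S$, so
\[
E-a_S=\sum_{i\in S}\epsilon_i\xi_i+\sum_{i\notin S}\epsilon_i(1-\xi_i)\ge Ep_S>0 .
\]
For $0\le t\le E/2$, it follows that
\[
\frac t{a_H}\sum_S\frac{p_S^2a_S}{E-a_S}\le\frac{2t}E\le1,
\]
which is the condition for $E\mI-\bm M$ to be positive semidefinite.

\emph{The smallest eigenvalue.} By monotonicity we may take $t=\frac12$. For $S\ne\emptyset$ we have $a_S>\frac12$, so only the case $a_\emptyset<\frac12$ needs proof. By interlacing, all eigenvalues of $\bm M-\frac12\mI$ except possibly the smallest are positive. It therefore suffices to show that its determinant is nonnegative, which is equivalent to
\begin{equation}\label{eq:secular}
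\frac{p_\emptyset^2a_\emptyset}{1-2a_\emptyset}-\sum_{S\ne\emptyset}\frac{p_S^2a_S}{2a_S-1}\ \ge\ a_H .
\end{equation}
Let $\zeta=\sum_i\xi_i\le a_\emptyset<\frac12$ and $q=\sum_i\xi_i^2\le\zeta a_\emptyset$. Then $p_\emptyset\ge1-\zeta$. For $S\ne\emptyset$ we have $a_S\ge1-\zeta$, and so $a_S/(2a_S-1)\le(1-\zeta)/(1-2\zeta)$. Also,
\[
\sum_{S\ne\emptyset}p_S^2\le\sum_i\Bigl(\sum_{S\ni i}p_S\Bigr)^2=q .
\]
Hence the left-hand side of \eqref{eq:secular} is at least
\[
\frac{(1-\zeta)^2a_\emptyset-(1-\zeta)q}{1-2\zeta}
=a_\emptyset-q+\frac{\zeta(\zeta a_\emptyset-q)}{1-2\zeta}
\ge a_\emptyset-\sum_i\epsilon_i\xi_i^2=a_H .
\]

\emph{The limit.} For any $t\ge0$, $\lambda_{max}(\mT+t\mC)\ge\lambda_{max}(\mA)=E\cos^2(\pi h/2)$. Take $k_i=n/2$ in one direction with $\epsilon_i=1$, and $k_i=1$ in all others. This mode is an eigenvector for every $t$, with eigenvalue $\frac12+(E-1)\sin^2(\pi h/2)$. The ratio of these two numbers tends to $2E=1/E_h$, which matches the upper bound. \qed

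\end{document}
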